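# Minimax Masking: A Provably Robust Defense against Many Adversarial Patches without Mask Enumeration

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversarial patch overwrites a small region of an image in order to change a model's prediction. PatchGuard gives a sufficient condition for robustness against one patch in models that add up local features. Double masking later achieved robustness under a weaker condition, but against $K$ patches on $n$ local features it enumerates $n^{\Theta(K)}$ masks. We propose *minimax masking*, which compares two classes by the value of a zero-sum game between masks.

Minimax masking certifies every input that either earlier method certifies on the same summed features. For bounded features, it has an exact certificate that is strictly stronger even for one patch. It attains the double-masking guarantee for any $K$ in polynomial time on band features, and in time $n^{O(\sqrt K)}$ on two-dimensional features. In two dimensions, it also runs in polynomial time if the condition may use $1+\varepsilon$ times as many masks. We prove that the exponent $\sqrt K$ is optimal among all defenses under the Exponential Time Hypothesis, and that the slack $\varepsilon$ cannot be removed unless P = NP.

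## 1 Introduction

A patch attacker controls all pixels in a small region and can carry out the attack with a printed sticker [1]. An attacker who can place one sticker can often place several, so a provable defense should scale with the number of patches.

PatchGuard, by Xiang et al. [2], uses small receptive fields to confine a patch to one window of a feature map. Its *robust masking* rule deletes the heaviest window of each class and sums the rest. Theorem 1 of [2] gives a sufficient condition for this rule to withstand one patch. The multi-patch extensions sketched there give up further certified inputs.

The best later certificate that we know for these features is the *two-mask correctness* of PatchCleanser [3], which PatchCURE [4] applies in feature space. Against $K$ patches, it requires a correct prediction after any $2K$ windows are deleted. The accompanying *double-masking* algorithm tries every combination of $K$ windows at inference, and every combination of $2K$ windows at certification. The recent MRCert [5] also enumerates combinations. A defender has therefore had to choose between a weak certificate and a cost exponential in $K$.

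### 1.1 Contributions

**Insight: the label can be recovered without locating the patches.** We let two classes each choose a mask, and pay the first class its lead on the surviving features. The true class has a good move, namely covering the patches. The existence of this move fixes the sign of the game's value, so the defense need not find it.

**Insight: random masks are flows.** With additive features, a random mask matters only through the probability that it spares each cell. An exponentially large game then becomes a small linear program.

| Defense | Sufficient condition | Time for $K$ patches |
|---|---|---|
| Robust masking [2] | stricter than 2-mask correctness | theorem covers $K=1$ |
| Double masking [3, 4] | $2K$-mask correctness | $n^{\Theta(K)}$ |
| **Ours, bands** | $2K$-mask correctness | $\mathrm{poly}(n)$ |
| **Ours, grids** | $2K$-mask correctness | $n^{O(\sqrt K)}$ |
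| **Ours, grids** | $2\lfloor(1+\varepsilon)K\rfloor$-mask correctness | $(2w)^{O(1/\varepsilon)}\mathrm{poly}(n)$ |

*Table 1: Guarantees on the same summed features. Here $w$ is the window side. The second row assumes $K,w\le n^{1/4}$.*

Our results are as follows.

1. We prove the robustness of minimax masking and characterize it exactly for bounded features (Theorem 1). Already for $K=1$, this strictly enlarges the certified sets of [2] and of [3, 4] (Proposition 1).
2. We prove the running times in Table 1, for both inference and certification (Theorem 2).
3. We show that the guarantee leaves little room for improvement, that the exponent $\sqrt K$ is optimal, and that black-box masking cannot match these running times (Theorem 3).

## 2 Problem Formulation

This section fixes the model, the attacker, the defense objective, and our terminology.

### 2.1 Image Classification Model

There are $N$ classes. A network with small receptive fields maps an image to a *feature map* $u\in\Phi^\Omega$, where $\Omega$ is a set of $n$ cells and $\Phi\subseteq\mathbb R^N$. The number $u_y(c)$ is the evidence for class $y$ at cell $c$. We allow all feature types used in [2].

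- **Bounded features.** $\Phi$ is $[0,\gamma]^N$ (clipped logits), the probability simplex (confidences), or the set of one-hot vectors (predictions). In the last two cases put $\gamma=1$.
- **Unbounded features.** $\Phi$ is $[0,\infty)^N$ or $\mathbb R^N$.

There are two geometries. For **bands**, as in Mask-DS of [2], $\Omega=\{1,\dots,n\}$ and a *window* is an interval of $w$ cells. For **grids**, as in Mask-BN, $\Omega$ is an $H\times W$ array and a window is a $w\times w$ square inside it.

### 2.2 Attack Formulation

A patch of side $\mathtt p$ affects only one window of side $w=\lceil(\mathtt p+\mathtt r-1)/\mathtt s\rceil$, where $\mathtt r$ and $\mathtt s$ are the size and stride of the receptive field [2, Eq. (1)].

Let $\mathcal U_k$ be the family of unions of at least one and at most $k$ windows. For $1\le K\le n$, define
$$\mathcal A_K(u)=\{u'\in\Phi^\Omega:\ u'=u\text{ outside some member of }\mathcal U_K\}.$$
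Every image with at most $K$ patches has its feature map in $\mathcal A_K(u)$, so our guarantees hold for images. Statements of exactness and impossibility refer to this feature-level attacker, which is also the one analyzed in [2, 4].

### 2.3 Defense Formulation

A defense $\mathcal D$ maps a feature map to a label or to the failure symbol $\bot$. It is *robust at* $(u,y)$ if $\mathcal D(u')=y$ for all $u'\in\mathcal A_K(u)$. A certifier is *sound* if it accepts only such pairs. Ties count as failures in every certificate that we discuss.

Running times assume rational features and omit factors polynomial in $N$ and the bit length.

### 2.4 Terminology

The *margin map* of $y$ over $z$ is $d_{yz}=u_y-u_z$. We write $d(S)=\sum_{c\in S}d(c)$.

Following [3], a pair $(u,y)$ is **$k$-mask correct** if
$$d_{yz}(\Omega\setminus U)>0\qquad\text{for all }z\ne y\text{ and }U\in\mathcal U_k.$$
A defense has the **$2K$-mask guarantee** if it is robust at every $2K$-mask correct pair. Double masking with mask set $\mathcal U_K$ has this guarantee [3, Theorem 1].

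A *mask family* is a nonempty family $\mathcal G$ of subsets of $\Omega$. It is *covering* if every member of $\mathcal U_K$ lies inside a member of $\mathcal G$.

## 3 Minimax Masking

We first identify two obstacles in the earlier defenses and then describe ours.

### 3.1 Why do existing defenses fall short?

**Obstacle I: classes are compared on different cells.** In the analysis of robust masking, the true class loses two windows while a wrong class loses one. Evidence common to both classes therefore counts against the true class. An input can fail the test even though the true class leads at every cell (Section 5.1).

**Obstacle II: the defense searches for the patches.** Double masking compares classes on the same cells. However, it looks for a first mask whose prediction survives every second mask, and there are exponentially many candidates.

### 3.2 The Masking Game

Fix a mask family $\mathcal G$. For $d\in\mathbb R^\Omega$, define
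$$V(d)=\max_\mu\min_\nu\ \mathbb E_{A\sim\mu,\,B\sim\nu}\ d\big(\Omega\setminus(A\cup B)\big).$$
Here $\mu$ and $\nu$ range over distributions on $\mathcal G$, and $A$ and $B$ are independent. We say that $y$ *beats* $z$ if $V(d_{yz})>0$. Algorithm 1 looks for a class that beats all others and solves fewer than $2N$ games.

```
Algorithm 1: Minimax masking
Input: feature map u, mask family G
  ŷ ← the first label
  for each other label z:
      if z beats ŷ: ŷ ← z
  if ŷ beats every other label: return ŷ
  return ⊥
```

A deployed model may return $\hat y$ in place of $\bot$. This preserves every robustness guarantee below.

## 4 Provable Robustness Analysis

We first show that the game's value resists corruption, and then show how to compute it.

### 4.1 Robustness

**Lemma 1.** *For every mask family $\mathcal G$:*

1. *$V(-d)=-V(d)$.*
2. *If $d'\ge d$ at every cell, then $V(d')\ge V(d)$.*
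3. *If $d'=d$ outside some $A\in\mathcal G$, then $V(d')\ge\min_{B\in\mathcal G}d(\Omega\setminus(A\cup B))$.*

*Proof.* Let $E(\mu,\nu)$ be the expected payoff for $d$. It is symmetric in its two arguments. By this symmetry and the minimax theorem,
$$V(-d)=-\min_\mu\max_\nu E(\nu,\mu)=-\max_\nu\min_\mu E(\nu,\mu)=-V(d).$$
Part 2 holds because every payoff is nondecreasing in $d$. For part 3, let the maximizer play $A$, which deletes every cell where $d'$ and $d$ differ. ∎

By part 1, two classes cannot beat each other. A class that beats all others thus becomes $\hat y$ when the loop reaches it and is never replaced. Hence
$$\text{Algorithm 1 returns }y\iff V(d_{yz})>0\text{ for all }z\ne y.\tag{1}$$

Algorithm 2 is the corresponding certifier.

```
Algorithm 2: Provable analysis of minimax masking
Input: u, label y, a family H containing A ∪ B for all A, B in G
  for each label z ≠ y:
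      if min over U in H of d_yz(Ω \ U) ≤ 0: return False
  return True
```

For bounded features, let $d^A$ be the map equal to $-\gamma$ on $A$ and to $d$ elsewhere. Filling a window with worst-case values is the device that BagCert [6] uses for monotone aggregators.

**Theorem 1.**

*(a) If Algorithm 2 accepts $(u,y)$, then Algorithm 1 returns $y$ on every map that agrees with $u$ outside a member of $\mathcal G$. In particular, if $\mathcal G\subseteq\mathcal U_K$ is covering, minimax masking has the $2K$-mask guarantee.*

*Now let $\mathcal G\subseteq\mathcal U_K$ be covering.*

*(b) For bounded features, minimax masking is robust at $(u,y)$ if and only if*
$$V(d_{yz}^A)>0\qquad\text{for all }z\ne y\text{ and }A\in\mathcal G.\tag{2}$$

*(c) For unbounded features, suppose that no cell lies in every member of $\mathcal G$. Then for each $z\ne y$,*
$$\inf_{u'\in\mathcal A_K(u)}V(u'_y-u'_z)=\min_{A,B}\ d_{yz}\big(\Omega\setminus(A\cup B)\big),$$
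*where $A$ ranges over the inclusion-maximal members of $\mathcal G$ and $B$ over all members.*

*Proof.* (a) By Lemma 1(3), $y$ beats every other class on the attacked map, and (1) applies. For the second statement take $\mathcal H=\mathcal U_{2K}$.

(b) Let $e_z$ be the one-hot vector of class $z$. Writing $\gamma e_z$ on every cell of $A$ is a legal attack with margin map $d_{yz}^A$. So (2) is necessary, by (1).

Conversely, every attack lies inside some $A\in\mathcal G$, and its margin map is at least $d^A_{yz}$ at every cell. Lemma 1(2) and (1) give sufficiency.

(c) Every attack lies inside a maximal member of $\mathcal G$, so Lemma 1(3) gives "$\ge$".

For the reverse inequality, fix a maximal $A$ and any $B$, and put $S=\sum_c|d_{yz}(c)|$. The attacker writes $te_z$ on $A$, with $t>0$. Let the minimizer play $B$ with probability $1-\delta$, and a uniform member of $\mathcal G$ otherwise. There are two cases for the maximizer's move.

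- *Case I: the move is $A$.* The expected payoff is at most $d_{yz}(\Omega\setminus(A\cup B))+2\delta S$.
- *Case II: the move is $A'\ne A$.* By maximality, $A'$ misses a cell of $A$. The minimizer misses that cell with probability at least $\delta/|\mathcal G|$. The expected payoff is at most $S-t\delta/|\mathcal G|$.

Let $t\to\infty$ and then $\delta\to0$. ∎

For fixed $K$, condition (2) consists of polynomially many matrix games of polynomial size. The exact certificate can then be checked in polynomial time.

### 4.2 Many Patches

Our main result removes the enumeration when $K$ grows.

**Theorem 2.** *In each setting below, there are a deterministic defense against $K$ patches and a sound deterministic certifier, both with the stated running time.*

*(a) On bands, the time is $\mathrm{poly}(n)$, with degree independent of $K$. The certifier accepts every $2K$-mask correct pair.*

*(b) On grids, the time is $n^{O(\sqrt K)}$. The certifier accepts every $2K$-mask correct pair.*

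*(c) On grids, for any $\varepsilon\in(0,1]$, the time is $(2w)^{O(1/\varepsilon)}\mathrm{poly}(n)$, with degree independent of $K$ and $\varepsilon$. The certifier accepts every $2\lfloor(1+\varepsilon)K\rfloor$-mask correct pair.*

The proof represents mixed strategies by flows, as Behnezhad et al. [7] do for the Colonel Blotto game.

A *diagram* for $\mathcal G$ is a directed acyclic graph with a source, a sink, and a label $\lambda(e)\subseteq\Omega$ on each edge. Along every source–sink path, the labels must be pairwise disjoint. The *mask* of such a path is the set of cells in none of its labels, and the masks of all paths must form exactly $\mathcal G$. We discard nodes that lie on no source–sink path. Identifying the sources and the sinks of several diagrams gives a diagram for the union of their families.

**Lemma 2.** *Given a diagram for $\mathcal G$ with $M$ edges, $V(d)$ is the optimum of a linear program with $O(M+n)$ variables and constraints. Moreover, $\min_{U\in\mathcal G}d(\Omega\setminus U)$ is a shortest-path length in the diagram.*

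*Proof.* Give edge $e$ length $d(\lambda(e))$. A path with mask $U$ then has length $d(\Omega\setminus U)$, which proves the second claim.

For the first claim, maximize $\pi_{\rm sink}-\pi_{\rm source}$ over $(f,p,\pi)$ subject to
$$
\begin{aligned}
&f\text{ is a nonnegative unit flow from source to sink},\\
&p_c=\textstyle\sum_{e:\,c\in\lambda(e)}f_e&&\text{for each cell }c,\\
&\pi_{v'}-\pi_v\le\textstyle\sum_{c\in\lambda(e)}d(c)\,p_c&&\text{for each edge }e=(v,v').
\end{aligned}
$$

In an acyclic graph, unit flows are exactly the edge marginals of distributions on source–sink paths. Let $A$ be the mask of a random path with marginals $f$. Since the labels on a path are disjoint, $p_c=\Pr[c\notin A]$.

The expected payoff against a fixed $B$ is therefore $\sum_{c\notin B}d(c)p_c$. This is the length of any path with mask $B$, when the right-hand sides of the last constraint serve as edge lengths.

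For fixed $f$, summing that constraint along a path bounds the objective by the path's length. Taking $\pi$ to be the distance from the source attains the shortest length. So the optimum for fixed $f$ is the payoff against a best response, and maximizing over $f$ gives $V(d)$. ∎

Linear programs are solvable in polynomial time [8]. It remains to build small diagrams for $\mathcal G$ and $\mathcal H$.

*Proof of Theorem 2(a).* We construct a diagram for $\mathcal U_k$. It has a sink and nodes $(i,j)$ for $0\le i\le n$ and $0\le j\le k$, with source $(0,0)$. Whenever both endpoints exist, it has the following edges:

- $(i,j)\to(i+1,j)$, with label $\{i+1\}$;
- $(i,j)\to(i+\ell,\ j+\lceil\ell/w\rceil)$ for each $\ell\ge w$, with empty label;
- $(n,j)\to\text{sink}$ for $j\ge1$, with empty label.

An interval of length $\ell\ge w$ is a union of $\lceil\ell/w\rceil$ windows, so every path has its mask in $\mathcal U_k$.

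Conversely, let $U\in\mathcal U_k$. Each window of $U$ lies in one maximal run of consecutive cells of $U$. A run of length $\ell$ has $\ell\ge w$ and uses at least $\lceil\ell/w\rceil$ windows. Hence $U$ is the mask of a path.

The diagram has $O(n^2k)$ edges. Apply Lemma 2 and Theorem 1(a) with $\mathcal G=\mathcal U_K$ and $\mathcal H=\mathcal U_{2K}$. ∎

Parts (b) and (c) are proved in Appendix A. There we pass to masks with bounded overlap and cut the grid into strips. Part (c) takes a majority vote over the positions of the cuts.

**Remark: other band threat models.** If windows wrap around, as in [9], and $2Kw<n$, then every mask spares a cell. Merging the $n$ rotations of the diagram handles this case.

Charging $\ell$ instead of $\lceil\ell/w\rceil$ gives a diagram for the nonempty sets of at most $k$ cells whose runs have length at least $w$. The union of two such sets belongs to the same family with budget $2k$. We thus also obtain a polynomial-time defense when the number and widths of the patches are unknown and only their total footprint is bounded.

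## 5 Evaluation

Our evaluation is analytic. We compare certificates input by input, and then ask how much any defense could improve on ours.

### 5.1 Comparison with Previous Certificates

We recall the test in Theorem 1 of [2]. Features are clipped to be nonnegative, and $T\in[0,1)$ is a threshold. For a window $A$, put $t_z=u_z(\Omega\setminus A)$ for each class $z$, and let $e=\max_B u_y(B\setminus A)$ over windows $B$. The test requires, for all $A$ and all $z\ne y$,
$$\frac{t_z}{1-T}<\begin{cases}t_y-e&\text{if }e>Tt_y,\\ t_y&\text{otherwise.}\end{cases}\tag{3}$$

**Proposition 1.** *Let $K=1$ and $\mathcal G=\mathcal U_1$. Then*
$$\text{(3) holds for some }T\ \Longrightarrow\ (u,y)\text{ is 2-mask correct}\ \Longrightarrow\ \text{minimax masking is robust at }(u,y).$$
*Neither implication can be reversed, even for two-class confidence features.*

*Proof.* Both cases of (3) give $t_z<t_y-e$. In the second case this is because $t_z<(1-T)t_y\le t_y-e$. Hence
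$$d_{yz}(\Omega\setminus(A\cup B))\ge t_y-e-t_z>0.$$
The second implication is Theorem 1(a).

*The first implication is strict.* On a band with $n>2w$, let $u_y\equiv(1+\delta)/2$ and $u_z\equiv(1-\delta)/2$. For the first window, $t_z<t_y-e$ reads
$$(1-\delta)(n-w)<(1+\delta)(n-2w).$$
This fails for small $\delta>0$, so (3) fails for every $T$. Yet the pair is $2K$-mask correct for every $K<n/(2w)$.

*The second implication is strict.* Take a band with $n=12$ and $w=2$, and confidences with
$$4d_{yz}=(-4,4,4,4,-4,1,1,1,1,1,1,1).$$
We compute in these scaled units. The entries sum to $11$. Deleting $\{2,3\}\cup\{3,4\}$ leaves $-1$, so the pair is not 2-mask correct. We now verify (2).

- If $A$ is neither $\{2,3\}$ nor $\{3,4\}$, the maximizer plays $A$. This removes at most $2$ from the clean total, and the other window removes at most $8$.
- If $A=\{2,3\}$, the maximizer plays $\{1,2\}$. If $A=\{3,4\}$, the maximizer plays $\{4,5\}$. In both cases the surviving entries of $4d^A_{yz}$ are the block $(-4,4,-4)$ and seven ones. They sum to $3$, and the other window removes at most $2$.

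The value is at least $1$ in every case. ∎

In the last case the defense succeeds with a mask that does not cover the patch. An argument based on two-mask correctness cannot use such a move.

### 5.2 Limits of Any Defense

**Theorem 3.**

*(a) Let $\mathcal D$ have the $2K$-mask guarantee. Suppose that a class $z$ has strictly the largest total evidence in $u$ after some $2K$ pairwise disjoint windows are deleted. Then $\mathcal D$ is not robust at $(u,y)$ for any $y\ne z$.*

*(b) Consider grids with two classes, features in $[0,1]^2$, and $w,K$ given in the input. No defense with the $2K$-mask guarantee runs in polynomial time unless P = NP. None runs in time $f(K)n^{o(\sqrt K)}$ unless the Exponential Time Hypothesis (ETH) fails. No defense with the guarantee of Theorem 2(c) runs in time $f(\varepsilon)\mathrm{poly}(n)$ unless FPT = W[1]. Here $f$ is any computable function.*

*(c) Suppose there are $q\ge2K$ cells, no two in a common window. Consider a deterministic rule that accesses a classifier $h$ only by evaluating it on masked copies of the input. Suppose that, for every $h$, the rule is robust at each pair that $h$ labels correctly under all masks in $\mathcal U_{2K}$. Then it needs at least $(q/2K)^K$ evaluations in the worst case.*

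The proof is in Appendix B. Part (a) confines any gain over $2K$-mask correctness to overlapping windows and ties, and Proposition 1 obtains a gain of the first kind. Part (b) matches the exponent in Theorem 2(b).

In part (c), one may take $q=\lceil n/w\rceil$ on bands. So no black-box refinement of double masking achieves Theorem 2(a).

## 6 Discussion

We relate minimax masking to other defenses and then state its limitations.

### 6.1 Generalization of Related Defenses

**Sum-based certificates.** Let each window have $a$ cells, and let margins be bounded by $\gamma$. In the window threat model, the sum-based certificates of De-randomized Smoothing [9], Clipped BagNet [10], and BagCert [6] imply $d_{yz}(\Omega\setminus A)>\gamma a$ for every window $A$. A second window removes at most $\gamma a$. These certificates therefore imply 2-mask correctness, and minimax masking subsumes them.

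**Positive thresholds in robust masking.** For $T>0$, test (3) is not sound for robust masking itself against the feature-level attacker. The attacker can *raise* true-class evidence to trigger a mask.

For example, take a band with $w=2$ and $T=1/2$, and let
$$u_y=(4,0,4,0,4,0,4,0),\qquad u_z=(0,0,0,0,0,0,0,5).$$
Every window has $t_y=12$, $e=4$, and $t_z/(1-T)\le10$, so (3) holds. Now replace the first two entries of $u_y$ by $(0,100)$, and those of $u_z$ by $(5,0)$. Robust masking deletes cells $\{2,3\}$ for $y$ and nothing for $z$. The resulting scores are $8$ for $y$ and $10$ for $z$.

The default setting $T=0$ of [2] is unaffected. By Proposition 1, test (3) is sound for minimax masking at every threshold.

### 6.2 Limitations and Future Work

**No experiments.** We compare defenses on a fixed additive feature map. We make no claim about benchmark accuracy relative to models with large receptive fields, and we have not measured how often the gains of Proposition 1 occur.

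**Large constants on grids.** The band program is small, but the grid diagrams have large exponents. A practical grid implementation remains open. So does the complexity of the exact test (2) when $K$ grows.

**A budget is required.** For unbounded features, this is unavoidable. On a large enough $\Omega$, the map with $u_y\equiv1$ and $u_z\equiv0$ is $2(K+1)$-mask correct for $y$. Adding evidence $n+1$ for $z$ on $2K+1$ cells, no two in a common window, makes it $2K$-mask correct for $z$. The map with only $K+1$ of these cells changed is a $(K+1)$-patch attack on the first map and a $K$-patch attack on the second. No single defense can have both guarantees.

## 7 Related Work

### 7.1 Adversarial Patch Defenses

Small receptive fields underlie [2, 6, 9, 10] and smoothed vision transformers [11]. The closest works to ours are PatchCleanser [3] and PatchCURE [4]. Mask correctness, its use against several patches, and its use in feature space are due to them. PatchCleanser also has an inference variant that is linear in the number of masks, which is still exponential in $K$.

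CertMask [12] studies economical mask coverings for one patch. PatchDEMUX [13] treats multi-label classification. MRCert [5] certifies inputs that may already contain a patch.

### 7.2 Large Games and Geometric Covering

Polynomial-time solutions of bilinear games with exponentially many strategies appear in [7, 14], and Lemma 2 adapts the flow formulation of [7]. Our strips follow the shifting method of Hochbaum and Maass [15]. Running times of the form $n^{O(\sqrt k)}$ are known for covering points [16, 17], and our hardness proof starts from Marx [18].

To our knowledge, the masking game and its use to avoid mask enumeration are new. Approximation algorithms for covering do not apply directly, because margins have both signs and two masks interact.

## 8 Conclusion

Minimax masking aggregates local features through the value of a game. It strengthens the PatchGuard theorem to a larger certified set, an exact condition for bounded features, and any number of patches. It attains the double-masking guarantee in polynomial time on bands, and with the optimal exponent under ETH on grids.

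## Appendix A: Details of the Grid Defenses

**Tiles.** Number rows and columns from $0$. Partition the cells $(a,b)$ into *tiles* according to $(\lfloor a/w\rfloor,\lfloor b/w\rfloor)$. The *corner* of a window is its top-left cell. A set of windows is *$\rho$-thin* if each tile contains at most $\rho$ of their corners.

**Cuts.** For an integer $j$ with $w\le jw\le W-w$, *cut $j$* is the line between columns $jw-1$ and $jw$. A window *crosses* it if it meets both columns. A window crosses at most one cut.

Given $L\ge1$ and a shift $\sigma\in\{0,\dots,L-1\}$, let $\Lambda_\sigma$ be the set of cuts $j\equiv\sigma\pmod L$. These cuts divide the grid into *strips*, each at most $L+1$ tiles wide.

**Lemma 3.** *For every nonempty set $X$ of windows, there is a 4-thin set $X'$ with $|X'|\le|X|$ and $\bigcup X'\supseteq\bigcup X$. Every cut crossed by a window of $X'$ is crossed by a window of $X$.*

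*Proof.* Suppose a tile contains at least five corners. Let $a_-,a_+$ be their extreme rows and $b_-,b_+$ their extreme columns. Replace these windows by the at most four windows with corners in $\{a_-,a_+\}\times\{b_-,b_+\}$.

Since $a_+-a_-<w$ and $b_+-b_-<w$, the new windows cover the bounding rectangle of the old ones. Their corners lie in the same tile, and each has the column range of an old window. Do this for every such tile. ∎

Let $\mathcal T(k,\rho)$ be the family of unions of $\rho$-thin sets $X$ with $1\le|X|\le k$. Let $\mathcal T(k,\rho;\sigma,X_0)$ be the subfamily obtained by also requiring that the windows of $X$ crossing $\Lambda_\sigma$ are exactly those of $X_0$.

**Lemma 4.** *For $\rho\le8$, every nonempty family $\mathcal T(k,\rho;\sigma,X_0)$ has a diagram with $O\big(nk\,(w^2+1)^{16(L+1)}\big)$ edges. It can be built in time polynomial in this bound.*

*Proof.* A *block* is the intersection of a strip with a row of tiles. List the blocks as $\beta_1,\dots,\beta_R$, strip by strip, and from top to bottom within a strip.

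Call a set $Z$ of windows *admissible for $\beta_t$* if its corners lie in $\beta_t$, none of its windows crosses $\Lambda_\sigma$, and $Z\cup X_0$ is $\rho$-thin. A block has at most $L+1$ tiles, so it has at most $(w^2+1)^{8(L+1)}$ admissible sets.

The source is $(0,|X_0|,\emptyset)$. Apart from it and the sink, the nodes are triples $(t,j,Z)$ with $1\le t\le R$, $0\le j\le k$, and $Z$ admissible for $\beta_t$. Add the edges
$$(t-1,j,Z)\to(t,\,j+|Z'|,\,Z')\quad\text{with label}\quad\beta_t\setminus\bigcup(X_0\cup Z\cup Z').$$
Join each node $(R,j,Z)$ with $j\ge1$ to the sink by an edge with empty label.

Each tile lies in one block. Paths therefore correspond exactly to the permitted sets $X=X_0\cup Z_1\cup\dots\cup Z_R$.

A window of $Z_t$ stays in its strip and has height $w$. It meets only $\beta_t$ and possibly the block directly below, which is then $\beta_{t+1}$. So the $t$-th label on the path is $\beta_t\setminus\bigcup X$. These labels are disjoint, and the path's mask is $\bigcup X$. Counting the choices of $t,j,Z,Z'$ gives the size bound. ∎

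*Proof of Theorem 2(b).* Take $\mathcal G=\mathcal T(K,4)$ and $\mathcal H=\mathcal T(2K,8)$. By Lemma 3, $\mathcal G$ is covering. The family $\mathcal H$ contains the union of any two members of $\mathcal G$, and $\mathcal H\subseteq\mathcal U_{2K}$. By Theorem 1(a) and Lemma 2, it suffices to build a diagram of size $n^{O(\sqrt k)}$ for $\mathcal T(k,\rho)$ when $\rho\le8$.

Put $L=\lceil\sqrt k\rceil$. Each window crosses $\Lambda_\sigma$ for at most one $\sigma$. So for any set of at most $k$ windows, there is a shift at which at most $k/L\le\sqrt k$ of them cross. Hence
$$\mathcal T(k,\rho)=\bigcup_\sigma\ \bigcup_{|X_0|\le\sqrt k}\mathcal T(k,\rho;\sigma,X_0).$$
There are at most $L(n+1)^{\sqrt k}$ terms. Merge their diagrams from Lemma 4 and use $w^2\le n$. ∎

*Proof of Theorem 2(c).* Put $L=\lceil2/\varepsilon\rceil$ and $K'=\lfloor(1+\varepsilon)K\rfloor$. For each shift define
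$$\mathcal G_\sigma=\mathcal T(K',4;\sigma,\emptyset),\qquad\mathcal H_\sigma=\mathcal T(2K',8;\sigma,\emptyset).$$
The union of any two members of $\mathcal G_\sigma$ lies in $\mathcal H_\sigma$.

The defense runs Algorithm 1 with each $\mathcal G_\sigma$. It returns the label obtained in more than $L/2$ runs, or $\bot$ if there is none. The certifier accepts if Algorithm 2 accepts with every $\mathcal H_\sigma$.

Lemmas 2 and 4 give the running time. Since $\mathcal H_\sigma\subseteq\mathcal U_{2K'}$, every $2K'$-mask correct pair is accepted.

For soundness, suppose that $(u,y)$ is accepted, and fix an attack on at most $K$ windows. Let $k_\sigma$ of these windows cross $\Lambda_\sigma$. Since $\sum_\sigma k_\sigma\le K$, fewer than $1/\varepsilon\le L/2$ shifts have $k_\sigma>\varepsilon K$.

Consider any other shift. A window crossing cut $j$ is covered by the two windows on the same rows that begin at columns $(j-1)w$ and $jw$. Both lie inside the grid and cross no cut. The attack is thus covered by at most $K+k_\sigma\le K'$ windows that do not cross $\Lambda_\sigma$.

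By Lemma 3, the attack lies inside a member of $\mathcal G_\sigma$. By Theorem 1(a), this run returns $y$. Hence more than $L/2$ runs return $y$. ∎

## Appendix B: Details of the Lower Bounds

*Proof of Theorem 3(a).* Let $U$ be the union of the $2K$ disjoint windows. For unbounded features, choose $\gamma>0$ at least as large as every margin of $u$ at every cell. Let $u^*$ equal $\gamma e_z$ on $U$ and $u$ elsewhere, and write $d^*$ for its margin maps.

Every $U'\in\mathcal U_{2K}$ has $|U'|\le|U|$, and hence $|U'\setminus U|\le|U\setminus U'|$. For each class $z'\ne z$,
$$d^*_{zz'}(\Omega\setminus U')=d_{zz'}(\Omega\setminus U)-d_{zz'}(U'\setminus U)+\gamma|U\setminus U'|\ \ge\ d_{zz'}(\Omega\setminus U)>0.$$
So $(u^*,z)$ is $2K$-mask correct.

Let $v$ equal $u^*$ on $K$ of the windows and $u$ elsewhere. Then $v\in\mathcal A_K(u^*)$, which forces $\mathcal D(v)=z$. Since also $v\in\mathcal A_K(u)$, the claim follows. ∎

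*Proof of Theorem 3(b).* The problem *Covering Points with Squares* asks whether $m$ given points in the plane can be covered by $K$ axis-parallel unit squares. Marx [18] gives a polynomial-time reduction to it from $k$-Clique with $K=O(k^2)$. It is therefore NP-hard and W[1]-hard. Under ETH, $k$-Clique has no algorithm with running time $f(k)\,|G|^{o(k)}$ on graphs $G$ [19]. So the covering problem has no $f(K)m^{o(\sqrt K)}$ algorithm.

We solve the covering problem with one call to a defense $\mathcal D$ that has the $2K$-mask guarantee. Assume $1\le K\le m$.

*Step 1: move the points to a small grid.* Treat each axis separately. Shrink every gap larger than $2$ between consecutive coordinates to $2$, and translate the coordinates into $[0,2m]$. This does not change which sets fit in a unit square.

Rank the distinct fractional parts increasingly from $0$, and set
$$\phi(x)=m\lfloor x\rfloor+\operatorname{rank}(x-\lfloor x\rfloor).$$
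On numbers with these fractional parts, $\phi$ is strictly increasing and $\phi(x+1)=\phi(x)+m$. So $x\le x'+1$ if and only if $\phi(x)\le\phi(x')+m$.

A set of points therefore fits in a closed unit square exactly when its image fits in a window of side $w=m+1$. For open or half-open squares, take $w=m$.

Let $Q$ be the image of the points, in a grid with both sides at least $w$. Append $2K$ *isolated* cells, at column distance at least $w$ from $Q$ and from one another. The grid has $n=O(m^4)$ cells.

*Step 2: build the input.* Let $Z$ be a set of $K+1$ isolated cells. Define $v_y=\mathbf 1_Q$ and $v_z=\frac12\mathbf 1_Z$. Let $\kappa\ge1$ be the least number of windows covering $Q$.

- *Case I: $\kappa>K$.* Choose $Z'\subset Z$ with $|Z'|=K$. Put $u_y=\mathbf 1_{Q\cup Z'}$ and $u_z=\frac12\mathbf 1_{Z\setminus Z'}$. Covering $Q\cup Z'$ takes $\kappa+K>2K$ windows, so every mask in $\mathcal U_{2K}$ leaves a margin of at least $1/2$ for $y$. The maps $u$ and $v$ differ only on $Z'$. Hence $\mathcal D(v)=y$.
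- *Case II: $\kappa\le K$.* Choose a set $E$ of $K-\kappa$ isolated cells outside $Z$. Put $u_y\equiv0$ and $u_z=\frac12\mathbf 1_{Q\cup Z\cup E}$. Covering this support takes $\kappa+(K+1)+(K-\kappa)=2K+1$ windows, so $(u,z)$ is $2K$-mask correct. The maps $u$ and $v$ differ only on $Q\cup E$, which $K$ windows cover. Hence $\mathcal D(v)=z$.

Thus $\mathcal D(v)$ decides the instance, which proves the first two claims. For the third, take $\varepsilon=1/(2K)$. Then $\lfloor(1+\varepsilon)K\rfloor=K$, and the defense would give a fixed-parameter algorithm for a W[1]-hard problem. ∎

*Proof of Theorem 3(c).* A masked copy records which cells are masked and the features of the other cells. Fix an input $v$ and run the rule with the constant classifier $h\equiv z$. It must return $z$.

Suppose that this run makes fewer than $\binom qK/\binom{2K}K$ evaluations. A mask in $\mathcal U_{2K}$ contains at most $2K$ of the $q$ cells. Hence some set $S$ of $K$ of these cells lies inside no queried mask from $\mathcal U_{2K}$.

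Let $u$ differ from $v$ exactly on $S$, and fix $y\ne z$. Define $h'$ to return $y$ on copies of $u$ masked by a member of $\mathcal U_{2K}$, and $z$ on everything else.

A masked copy of $v$ receives label $y$ from $h'$ only if its mask belongs to $\mathcal U_{2K}$ and contains $S$. The run with $h'$ is therefore identical to the run with $h$ and returns $z$. But $h'$ labels $u$ as $y$ under every mask in $\mathcal U_{2K}$, and $v\in\mathcal A_K(u)$. This contradicts robustness.

Finally, since $q\ge2K$,
$$\binom qK\Big/\binom{2K}K=\prod_{i=0}^{K-1}\frac{q-i}{2K-i}\ \ge\ \Big(\frac q{2K}\Big)^K.\qquad∎$$
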